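# Convergence Rates and Rank Selection for Balanced Majorization-Minimization in Regularized Nonnegative Low-rank Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized nonnegative matrix and tensor factorizations can be computed with the Meta-Algorithm of Cohen and Leplat, which alternates Majorization-Minimization (MM) updates with an optimal balancing of the factors. Its known guarantee is that limit points are stationary. This guarantee gives no rate, and it needs a differentiability assumption that fails for the Kullback-Leibler (KL) and Itakura-Saito (IS) divergences. We prove that, for every $\beta$-divergence and all $\ell_{p_i}^{p_i}$ penalties with $p_i\ge1$, the whole sequence converges to a KKT point at a polynomial rate, with exact balancing and no lower bound on the entries.

We then quantify the effects of regularization and balancing. For the IS, KL and Frobenius losses, among others, every vanishing component decays doubly exponentially when $\sum_i1/p_i>1$, and this threshold is sharp. For matrix and Canonical Polyadic models with these losses, convergence is linear from every positive initialization, for almost all data and entrywise penalty weights. Finally, near a nondegenerate solution, the rate of the balanced algorithm stays bounded away from one as the regularization level $\varepsilon$ tends to zero, whereas the unbalanced algorithm can need $\Omega(1/\varepsilon)$ iterations.

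## 1 Introduction

### 1.1 Context

Nonnegative Matrix Factorization (NMF) and the nonnegative Canonical Polyadic (CP) and Tucker decompositions are often fitted with a penalty on each factor. Rescaling the factors against each other changes the penalties but not the loss. Cohen and Leplat [1] formalized this situation as the Homogeneous Regularized Scale-Invariant (HRSI) problem. They showed that its solutions are balanced, and built a balancing step into an MM algorithm. This paper strengthens their convergence theorem for that algorithm.

### 1.2 Notations

The entries of the factors $X_i\in\mathbb R_+^{m_i\times r}$, for $i\le n$ with $n\ge2$, form a vector $x=(x_v)_{v\in V}$. We call $X_i$ a *block*, $X_i[:,q]$ the *column* $(i,q)$, and the $n$ columns of index $q$ a *component*. Powers of vectors and inequalities between vectors are entrywise, and $\odot$ is the entrywise product. We write $a\lesssim b$ if $a\le Cb$ for a constant $C$, and $a\asymp b$ if $a\lesssim b\lesssim a$.

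### 1.3 The model

The data $T=(T_j)$ are approximated by
$$y_j(x)=\sum_{e\in\mathcal E_j}M_e(x),\qquad M_e(x)=\kappa_e\prod_{i=1}^n x_{v_i(e)},\qquad\kappa_e>0 .$$
The sets $\mathcal E_j$ are finite, nonempty and disjoint, and $v_i(e)$ lies in column $(i,q(e))$. The CP model $y=\sum_qX_1[:,q]\otimes\dots\otimes X_n[:,q]$ has this form, and is NMF when $n=2$. So does the Tucker model, with $r=1$ and vectorized blocks as in [1].

We minimize over $x\ge0$ the cost
$$\phi=f+g,\qquad f(x)=\sum_jd_\beta(T_j,y_j(x)),\qquad g(x)=\sum_v\mu_vx_v^{p_v}. \tag{1}$$
Here $\beta\in\mathbb R$, $\mu_v>0$, and $p_v=p_i\ge1$ on block $i$. The divergence is
$$d_\beta(T,y)=\frac{T^\beta+(\beta-1)y^\beta-\beta Ty^{\beta-1}}{\beta(\beta-1)}\ge0,$$
extended by continuity to $\beta=0,1$. The weights in [1] are *blockwise*, that is, $\mu_v=\mu_i$.

Throughout, $T\ge0$, with $T>0$ if $\beta<1$. We also assume that each variable occurs in some $y_j$ with $T_j>0$. For the CP model this says that $T$ has no zero slice. A central role is played by
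$$\theta=\Big(\sum_{i=1}^n\frac1{p_i}\Big)^{-1},$$
the degree of homogeneity, in each component's contribution to $y$, of the implicit penalty of [1, Proposition 3].

### 1.4 Current limitations

Theorem 2 of [1] states that limit points of the Meta-Algorithm are coordinate-wise minima, and are stationary where the cost is regular. It does not show that the iterates converge, and it gives no rate. Its differentiability assumption fails at zero when $\beta<2$. The usual remedy is a constraint $x\ge\epsilon$, but balancing violates this constraint. One must then give up either the balancing or the guarantee [1, Section 3.6].

Two practical benefits also lack a general proof. The pruning of components is supported in [1] by the form of the implicit penalty and by experiments. The slow convergence without balancing, known as a scaling swamp, is analyzed there for a problem with two scalar unknowns.

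### 1.5 Contributions and impact

For the MM updates of [1], with no lower bound on the entries, we prove the following.

- **Convergence (Theorem 1).** The whole sequence converges to a KKT point at a polynomial rate, for all $\beta\in\mathbb R$ and all $p_i\ge1$.
- **Rank selection (Theorem 2).** If $\theta<1$, each component either stays above an explicit level forever or vanishes doubly exponentially. The condition $\theta<1$ is sharp.
- **Linear convergence (Theorem 3).** For generic CP problems, the rate is linear from every positive initialization, however large $r$ is.
- **Scaling swamps (Theorem 4).** Near a nondegenerate CP solution, balancing replaces an iteration count of order at least $1/\varepsilon$ by one that does not depend on $\varepsilon$.

Theorems 2 and 3 have a hypothesis on the limit, which is automatic for the IS, KL and Frobenius losses. In practice, these results allow balancing to be kept at every iteration, and they provide a test certifying that a component will vanish.

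## 2 Balancing and majorization obey the same descent inequality

### 2.1 Majorization-Minimization

For $x>0$ and $e\in\mathcal E_j$, put $\alpha_e=M_ey_j^{\beta-1}$ and $\gamma_e=M_eT_jy_j^{\beta-2}$. Write $e\ni v$ when $x_v$ occurs in $M_e$, and set
$$a_v=\sum_{e\ni v}\alpha_e,\qquad b_v=\sum_{e\ni v}\gamma_e,\qquad c_v=p_v\mu_vx_v^{p_v}.$$
These numbers are positive, and $x_v\partial_v\phi=a_v+c_v-b_v$.

Let $\ell_s(t)=(t^s-1)/s$, with $\ell_0=\log$. Let $A=\max(\beta,1)$ and $B=\min(\beta-1,1)$. Set $P_i=p_i$, except that $P_i=\beta$ when $p_i=1$ and $\beta\ge2$. Then $A,P_i>\max(B,0)$.

An *MM step* selects a subset $I$ of one block $i$. It replaces $x_v$ by $t_vx_v$ for $v\in I$, where $t_v$ minimizes
$$h_v(t)=a_v\ell_A(t)-b_v\ell_B(t)+c_v\ell_{P_i}(t).$$
Equivalently, $t_v$ is the unique positive root of
$$a_vt^{A-B}+c_vt^{P_i-B}=b_v. \tag{2}$$
This is the majorizer of Févotte and Idier [2] with the penalty added, and (2) gives the MM rules of [1]. The exceptional choice of $P_i$ prevents an update from being exactly zero. It gives the familiar rule with $\mu_v$ in the denominator [3].

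### 2.2 Optimal balancing

Define
$$S_{iq}=\sum_{v\in(i,q)}c_v,\qquad\rho_q=\prod_iS_{iq}^{\theta/p_i}.$$
We call $\rho_q$ the *level* of component $q$. The *balancing step* [1, Algorithm 1] multiplies column $(i,q)$ by $(\rho_q/S_{iq})^{1/p_i}$. It preserves every $M_e$ and produces a *balanced* point, meaning one with $S_{iq}=\rho_q$ for all $i,q$.

### 2.3 Meta-Algorithm

Starting from any $x^0>0$, an iteration $x^k\mapsto x^{k+1}$ consists of:

1. MM steps whose sets $I$ together cover $V$;
2. one balancing step.

We assume at most $L$ steps per iteration. This includes updates by columns, updates by blocks, and inner iterations. The *unbalanced algorithm* omits item 2.

We measure progress with
$$\Psi(x)=\big(\sqrt\alpha,\sqrt\gamma,\sqrt c\big),\qquad R_v=\sqrt{a_v+c_v}-\sqrt{b_v},\qquad G=\sum_vR_v^2 .$$
The quantity $G$ is a scaled squared gradient norm, because
$$R_v^2\asymp\frac{(x_v\partial_v\phi)^2}{a_v+b_v+c_v}. \tag{3}$$

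**Proposition 1.** *There is a constant $C_0$, depending only on $\beta$ and the $p_i$, such that every MM or balancing step $x\mapsto x^+$ satisfies*
$$\|\Psi(x^+)-\Psi(x)\|^2\le C_0\big(\phi(x)-\phi(x^+)\big), \tag{4}$$
*and every iteration, balanced or not, satisfies*
$$G(x^k)\le C_0\,nL\,\big(\phi(x^k)-\phi(x^{k+1})\big). \tag{5}$$

The proof is in Appendix A. Theorem 4 relies on the fact that $C_0$ does not depend on the weights.

### 2.4 Related literature

Most guarantees for multiplicative updates [4] concern limit points of modified algorithms that keep the entries above a positive bound [5, 6, 7]. Under such a bound, Leplat [8] proves convergence of the whole sequence for a joint MM method for CP and Tucker models. Without it, Zhao and Tan [3] and Marmin et al. [9] state convergence to the *set* of stationary points for regularized NMF. Yang [10] obtains finite length and balanced limits for a different, proximal method, applied to factorizations with polynomial losses. These results do not cover the algorithm of Section 2.3.

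The passage from a Łojasiewicz inequality to finite length and rates is classical [11]. Changing variables to use that inequality at the boundary appears in the work of Chen, Fan and So [12] on Bregman methods with a fixed kernel. For the KL divergence, lifting NMF to the individual terms $M_e$ goes back to Finesso and Spreij [13].

Theorem 2 has analogues in sparse recovery: the lower bounds on nonzero entries of Chen, Xu and Ye [14], and the superlinear convergence of reweighted least squares [15]. Our use of Sard's theorem follows Spingarn and Rockafellar [16]. Nondegeneracy modulo scaling is the hypothesis of Uschmajew's local analysis of alternating least squares [17]. Scaling swamps were observed in [18], and a similar slow time scale is known for gradient flow with small weight decay [19].

## 3 Convergence guarantees

### 3.1 The iterates converge

**Theorem 1.** *From every $x^0>0$, the iterates of the Meta-Algorithm converge to a point $x^*$. Moreover:*

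*(a) The sequence $(x^k)^{p/2}$ has finite length. For some $\eta>0$,*
$$\|x^k-x^*\|=O(k^{-\eta}),\qquad\phi(x^k)-\phi(x^*)=O(k^{-1-\eta}).$$

*(b) The partial derivatives of $\phi$ at $x^*$, one-sided at zero entries, are finite. They satisfy the KKT conditions $\partial_v\phi(x^*)\ge0$ and $x_v^*\,\partial_v\phi(x^*)=0$. Every feasible directional derivative within a block is nonnegative.*

*The same holds for the unbalanced algorithm.*

The proof is in Appendix B. Call a run *regular* if $\beta\notin(1,2)$, or if $y_j(x^*)>0$ whenever $T_j>0$. In that case $\phi$ is $C^1$ near $x^*$ in the orthant, so $x^*$ is stationary in all feasible directions. Also, the quantities $T_jy_j^{\beta-2}$ then have a finite upper bound $K$ over all points visited. If $\beta\notin(1,2)$, a valid $K$ can be computed in advance from $d_\beta(T_j,y_j)\le\phi(x^0)$.

### 3.2 Vanishing components decay doubly exponentially

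For $\theta<1$, let $m=\max_im_i$ and define
$$\chi=\min_i\frac{p_i}{P_i-B},\qquad\omega=1+\chi\Big(\frac1\theta-1\Big)>1,$$
$$\Gamma=K\max_q\sum_{e:\,q(e)=q}\kappa_e\prod_i\big(p_i\mu_{v_i(e)}\big)^{-1/p_i},\qquad\bar\rho=\big(\Gamma m^{1/\chi}\big)^{-\theta/(1-\theta)} .$$
Write $\rho_q^k=\rho_q(x^k)$.

**Theorem 2.** *Consider a regular run of the Meta-Algorithm.*

*(a) Let $\theta<1$. If $\rho_q^{k_0}<\bar\rho$ for some $k_0\ge1$, then*
$$\rho_q^k\le\bar\rho\,\big(\rho_q^{k_0}/\bar\rho\big)^{\omega^{k-k_0}}\qquad(k\ge k_0).$$
*Thus a component vanishes in the limit if and only if its level falls below $\bar\rho$ at some $k\ge1$. At most $\theta\phi(x^0)/\bar\rho$ components survive.*

*(b) Let $\theta\ge1$. For the CP model with $T>0$ and $y(x^*)>0$, there is $c>0$ such that $\rho_q^{k+1}\ge c\rho_q^k$ for all $q$ and all $k\ge1$. No component decays faster than geometrically.*

The proof is in Appendix C.

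### 3.3 Convergence is generically linear

Consider the CP model. A *scaling direction* at $x$ is a vector with columns $\eta_{iq}X_i[:,q]$, where $\sum_i\eta_{iq}=0$ for each $q$. Call $x$ *locally identifiable* if the Jacobian of $y$, with respect to all entries of the nonzero components, has only scaling directions in its kernel.

For a balanced point, this holds if only one component is nonzero. It also holds if $n\ge3$ and the nonzero columns of each factor are linearly independent. To see this, choose bases in which those columns are coordinate vectors.

**Theorem 3.** *Consider the CP model with $T>0$, and runs of the Meta-Algorithm such that $\beta=2$ or $y(x^*)>0$. This includes all runs when $\beta\le1$ or $\beta=2$.*

*(a) For almost every $(T,\mu)$, with $\mu\in(0,\infty)^V$, every such run satisfies $\|x^k-x^*\|=O(\lambda^k)$ for some $\lambda<1$. If $\theta\le1$, this holds for every $T$ and almost every $\mu$.*

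*(b) Let $\theta<1$ and fix any weights, for instance blockwise ones. For almost every $T$, every such run with a locally identifiable limit converges linearly.*

The proof is in Appendix D. The exceptional set in (a) cannot be removed. Take $n=2$, $r=m_1=m_2=1$, $\beta=p_i=2$, $T=1$ and $\mu_i=1/2$. Each update applies $s\mapsto s/(1+s^2)$ to the other variable. With one update per block, the common value of the balanced variables decreases to zero and obeys $s_{k+1}=s_k-\frac32s_k^3+O(s_k^5)$. Hence $s_k\asymp k^{-1/2}$.

### 3.4 Balancing removes scaling swamps

Fix the weights and consider $\phi_\varepsilon=f+\varepsilon g$, for the CP model with $T>0$. The balancing step does not depend on $\varepsilon$.

Let $x^\circ\ge0$ be balanced, with no zero column and with $y(x^\circ)>0$. Put $F(u)=f(u^2)$ and $u^\circ=\sqrt{x^\circ}$. Call $x^\circ$ a *nondegenerate solution* if $\nabla F(u^\circ)=0$ and $\nabla^2F(u^\circ)$ is positive semidefinite, with only scaling directions in its kernel. This is the second-order sufficient condition modulo scaling, together with strict complementarity at zero entries.

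**Theorem 4.** *Let $x^\circ$ be a nondegenerate solution. There are a neighborhood $\mathcal N$ of $x^\circ$, a nonempty open set $\mathcal U\subset\mathcal N$ of positive points, and constants $\varepsilon_0,C,c>0$ and $\lambda<1$, such that the following hold for all $\varepsilon\in(0,\varepsilon_0]$.*

*(a) The cost $\phi_\varepsilon$ has a local minimizer $x_\varepsilon$ such that, from every positive $x^0\in\mathcal N$, the Meta-Algorithm satisfies $\|x^k-x_\varepsilon\|\le C\lambda^k$.*

*(b) From every $x^0\in\mathcal U$, the unbalanced algorithm stays at distance at least $c$ from every KKT point of $\phi_\varepsilon$, for all $k\le c/\varepsilon$.*

The proof is in Appendix E. The scalar problem of [1, Section 3.3] is the case $n=2$, $r=m_i=1$, $\beta=p_i=2$, in which (2) is alternating least squares.

## 4 Showcases

We specialize the results to the three models of [1].

**Sparse NMF** has $\beta=1$ and $p=(1,1)$. Then $\theta=1/2$, $\omega=2$ and $\bar\rho=\mu_1\mu_2/(Km_1m_2m)$. Below this level, each iteration takes $\rho_q/\bar\rho$ to at most its square.

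**Ridge nonnegative CP** has $\beta=2$, so the loss is $\frac12\|T-y\|_F^2$, and $p=(2,2,2)$. Then $\theta=2/3$, $\omega=2$ and
$$\bar\rho=\frac{8\mu^3}{m\,(m_1m_2m_3\max_jT_j)^2}.$$
For every $\mu$ and almost every $T>0$, convergence is linear whenever the surviving factors have full column rank. Ridge *matrix* factorization has $\theta=1$, and lies on the other side of the threshold.

**Sparse nonnegative Tucker** has $\beta=1$ and $p=(1,2,2,2)$. Theorem 1 gives convergence to a stationary point with the scalar balancing of [1] applied at every iteration.

## 5 Conclusions and perspectives

For the MM updates, stationarity of limit points can be replaced by convergence with rates, and no lower bound on the entries is needed in exact arithmetic. The exponent $\theta$ of the implicit penalty determines how fast components are pruned, and balancing makes the local rate uniform in the regularization level.

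Several questions remain open. We do not know whether local identifiability can be dropped from Theorem 3(b). Our results concern the updates (2), rather than the abstract majorizers allowed in [1, Theorem 2] or the HALS updates used there for the Frobenius loss. For Tucker models, the pruning of individual core slices is not covered.

## Appendix A. Proof of the descent inequality

In this appendix, constants depend only on $\beta$ and the $p_i$.

**Scalar inequalities.** Let $\sigma(t)=\min(1,\log^2t)$. For fixed real $s$, fixed $\nu\ne1$, and all $t>0$,
$$(\sqrt t-1)^2\asymp\sigma(t)(1+t),\qquad(t^{s/2}-1)^2\lesssim\sigma(t)(1+t^s), \tag{6}$$
$$|\ell_\nu(t)-\ell_1(t)|\gtrsim(\sqrt t-1)^2+(t^{\nu/2}-1)^2. \tag{7}$$
For $s>\max(B,0)$ we also have
$$Q_s(t):=t^{s-B}\ell_B(t)-\ell_s(t)=\int_1^t(t^{s-B}-u^{s-B})u^{B-1}du\gtrsim\sigma(t)(1+t^s+t^{s-B}). \tag{8}$$

In each case the dominating side is positive for $t\ne1$ and vanishes to exactly second order at $1$. It therefore suffices to compare the two sides at $0$ and at $\infty$. This is immediate for (6).

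The left side of (7) is of order $t^{\max(1,\nu)}$ at $\infty$. At $0$ it is of order $1$, $|\log t|$ or $t^\nu$, for $\nu>0$, $\nu=0$ or $\nu<0$ respectively. In (8), $Q_s\to1/s$ at $0$. At $\infty$, $Q_s$ is of order $t^s$, $t^s\log t$ or $t^{s-B}$, for $B>0$, $B=0$ or $B<0$ respectively. This proves (7) and (8).

**Decrease in an MM step.** Write $p,P$ for the exponents of the updated block $i$. Set $t_v=1$ outside $I$, and let $\Delta=\phi(x)-\phi(x^+)$.

Fix $j$. Let $\mathbb E$ denote the average over $e\in\mathcal E_j$ with weights $M_e/y_j$. Regard $t=t_{v_i(e)}$ as a random variable, and put $\tau=\mathbb Et=y_j^+/y_j$. The $j$th loss term changes by $y_j^\beta\ell_\beta(\tau)-T_jy_j^{\beta-1}\ell_{\beta-1}(\tau)$. Define
$$J_j=\mathbb E\ell_A(t)-\ell_\beta(\tau),\qquad J_j'=\ell_{\beta-1}(\tau)-\mathbb E\ell_B(t).$$
Both are nonnegative, since $\ell_s$ increases with $s$, is convex for $s\ge1$, and is concave for $s\le1$. The penalty on $x_v$ changes by $c_v\ell_p(t_v)\le c_v\ell_P(t_v)$. Hence
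$$\Delta\ge-\sum_{v\in I}h_v(t_v)+\sum_j\big(y_j^\beta J_j+T_jy_j^{\beta-1}J_j'\big). \tag{9}$$

By (2), $-h_v(t_v)=a_vQ_A(t_v)+c_vQ_P(t_v)$. Using (8), and then (2) again,
$$-h_v(t_v)\gtrsim\sigma(t_v)\big[a_v(1+t_v^A)+b_v(1+t_v^B)+c_v(1+t_v^p)\big]. \tag{10}$$
The ratio $b_v/(a_v+c_v)$ lies between $t_v^{A-B}$ and $t_v^{P-B}$. So (6) gives $R_v^2\lesssim\sigma(t_v)(a_v+b_v+c_v)$ for $v\in I$. Consequently
$$\sum_{v\in I}R_v(x)^2+\|\sqrt{c^+}-\sqrt c\|^2\lesssim\Delta. \tag{11}$$

**Displacement of $\alpha$ and $\gamma$.** Put $H_\nu=\mathbb E\big(\sqrt{t\tau^{\nu-1}}-1\big)^2$. The squared displacements of $\sqrt\alpha$ and $\sqrt\gamma$ on $\mathcal E_j$ are $y_j^\beta H_\beta$ and $T_jy_j^{\beta-1}H_{\beta-1}$. By (9) and (10), it suffices to prove, for $(\nu,s)=(\beta,A)$ and for $(\nu,s)=(\beta-1,B)$, that
$$H_\nu\lesssim D+J,\qquad D=\mathbb E[\sigma(t)(1+t^s)],\qquad J=|\mathbb E\ell_s(t)-\ell_\nu(\tau)| .$$

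Let $z=t/\tau$, so that $\mathbb Ez=1$, and let $W=\mathbb E(\sqrt z-1)^2$. We have
$$\tau^{\nu/2}\sqrt z-1=\sqrt z\,(\tau^{\nu/2}-1)+(\sqrt z-1)=(\tau^{\nu/2}-1)+\tau^{\nu/2}(\sqrt z-1).$$
Therefore $H_\nu\le2(\tau^{\nu/2}-1)^2+2\min(1,\tau^\nu)W$. There are two cases.

*Case $s=1$.* The triangle inequality in $L^2$ gives $|\sqrt\tau-1|\le\|\sqrt t-1\|_{L^2}$ and $\sqrt W\le|\sqrt\tau-1|+\|\sqrt t-1\|_{L^2}$. Thus $W\lesssim D$. The term $(\tau^{\nu/2}-1)^2$ is $\lesssim D$ if $\nu=1$, and is $\lesssim J$ by (7) otherwise.

*Case $s=\nu\ne1$.* Here $\ell_\nu(t)-\ell_\nu(\tau)=\tau^\nu\ell_\nu(z)$. Since $\mathbb E\ell_1(z)=0$ and $\ell_\nu-\ell_1$ has constant sign, $J=\tau^\nu\mathbb E|\ell_\nu(z)-\ell_1(z)|$. By (7), $\tau^\nu W\lesssim J$. By (6) and (7),
$$(\tau^{\nu/2}-1)^2\le2\tau^\nu\mathbb E(z^{\nu/2}-1)^2+2\mathbb E(t^{\nu/2}-1)^2\lesssim J+D .$$
This proves (4) for MM steps.

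**Balancing step.** The vectors $\alpha$ and $\gamma$ do not change. We use $\sum_ip_i^{-1}\log(S_{iq}/\rho_q)=0$ and $w-1-\log w\ge(\sqrt w-1)^2$ to get
$$\Delta=\sum_{i,q}\frac1{p_i}\Big(S_{iq}-\rho_q-\rho_q\log\frac{S_{iq}}{\rho_q}\Big)\ge\sum_{i,q}\frac{(\sqrt{S_{iq}}-\sqrt{\rho_q})^2}{p_i}.$$
The last numerator is the squared displacement of $\sqrt c$ on column $(i,q)$. So (4) holds.

**One iteration.** Let $\Delta_l$ be the decrease in step $l$. Within a block, the numbers $\sqrt{a_v+c_v}$ and $\sqrt{b_v}$ are Euclidean norms of disjoint subvectors of $\Psi$. Hence $R$ is $\sqrt{2n}$-Lipschitz as a function of $\Psi$.

Compare each $R_v(x^k)$ with its value just before the first update of $v$. Minkowski's inequality, (4) and (11) give
$$\|R(x^k)\|\lesssim\Big(\sum_l\Delta_l\Big)^{1/2}+\sqrt n\sum_l\sqrt{\Delta_l}\lesssim\Big(nL\sum_l\Delta_l\Big)^{1/2}.$$
This is (5). ∎

## Appendix B. Convergence of the iterates

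We use the following form of the Łojasiewicz inequality. The real field with restricted analytic functions and all real powers, denoted $\mathbb R_{\rm an}^{\mathbb R}$, is o-minimal, and its nonzero definable germs are asymptotic to monomials [20].

> Let $F>0$ be differentiable and definable in $\mathbb R_{\rm an}^{\mathbb R}$ on a bounded open set. Then there is $\vartheta\in(1/2,1)$ such that $\|\nabla F\|\gtrsim F^\vartheta$ wherever $F$ is small enough.

Indeed, [21, Theorem 1] gives $\xi'(F)\|\nabla F\|\gtrsim1$ for a positive, increasing, definable $\xi$. The germ $\xi'$ is integrable at $0$, so it is asymptotic to a monomial of exponent greater than $-1$.

**Proof of Theorem 1(a).** The set $\Omega=\{x>0:\phi(x)<\phi(x^0)+1\}$ is bounded and contains all points visited. If $\beta\le1$ and $T_j>0$, then $y_j$ is bounded away from zero on $\Omega$.

It follows that $\alpha_e\lesssim M_e$ on $\Omega$, and that $\gamma_e\lesssim M_e$ if $\beta\notin(1,2)$. If $\beta\in(1,2)$, then $y_j\ge M_e$ gives $\gamma_e\le T_jM_e^{\beta-1}$. Thus $\alpha$ and $\gamma$ extend continuously to $\overline\Omega$, as does $\phi$. Moreover, for some $\delta>0$,
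$$a_v+b_v+c_v\lesssim x_v^{2\delta}\quad\text{on }\Omega .$$

In the variables $u=x^\delta$, (3) therefore yields $\|\nabla_u\phi\|^2\lesssim G$. The set $\Omega$ and the function $\phi$ on it are definable, since logarithms are needed only on a compact subinterval of $(0,\infty)$.

Let $\phi^*=\lim\phi(x^k)$ and $E_k=\phi(x^k)-\phi^*$. If some $E_k$ is zero, the sequence is eventually constant by (4). Otherwise, apply the Łojasiewicz inequality to $\phi-\phi^*$ on $\Omega\cap\{\phi>\phi^*\}$, in the variables $u$. Together with (5), it gives, for large $k$,
$$E_k-E_{k+1}\gtrsim E_k^{2\vartheta}.$$
Hence $E_{k+1}^{1-2\vartheta}-E_k^{1-2\vartheta}\gtrsim1$, so that $E_k=O(k^{-1/(2\vartheta-1)})$. Also,
$$\sqrt{E_k-E_{k+1}}\lesssim\frac{E_k-E_{k+1}}{E_k^{\vartheta}}\lesssim E_k^{1-\vartheta}-E_{k+1}^{1-\vartheta}.$$
By (4), the path of $\Psi$ after iteration $k$, including intermediate steps, has length $O(E_k^{1-\vartheta})$. Since $\sqrt{c_v}$ is a constant multiple of $x_v^{p_v/2}$, this proves (a). It also shows that the intermediate points converge to $x^*$.

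**Proof of Theorem 1(b).** Let $U_{jv}=\partial_vy_j\ge0$. On $\overline\Omega$, the one-sided partial derivative is
$$\partial_v\phi=\sum_jU_{jv}y_j^{\beta-1}-\sum_{j:\,T_j>0}T_jU_{jv}y_j^{\beta-2}+p_v\mu_vx_v^{p_v-1},$$
with the conventions $0^0=1$ and $0\cdot\infty=0$. The first and last terms are finite and continuous. The middle sum is lower semicontinuous. So $\partial_v\phi$ is upper semicontinuous, with values in $[-\infty,\infty)$.

If $x_v^*>0$, then $x_v^*\,\partial_v\phi(x^*)=\lim(a_v+c_v-b_v)=0$, because $G(x^k)\to0$.

Suppose now that $x_v^*=0$ and $\partial_v\phi(x^*)<0$. Then $b_v>a_v+c_v$ at all late points, so by (2) every late MM update increases $x_v$. Without balancing, this contradicts $x_v^k\to0$.

With balancing, let $v$ lie in column $(i,q)$. Some $U_{jv}(x^*)$ is positive, so the other columns of component $q$ are nonzero at $x^*$. As $x^*$ is balanced, $S_{iq}(x^*)=\rho_q(x^*)>0$. By finite length, the numbers $|\sqrt{S_{iq}}-\sqrt{\rho_q}|$ are summable over the balancing steps. The product of the balancing factors of column $(i,q)$ therefore has a positive limit. Again $x_v^k$ cannot tend to zero. This proves the KKT conditions.

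Finally, since $\partial_v\phi(x^*)$ is finite, $d_\beta(T_j,\cdot)$ has a finite derivative at $y_j(x^*)$ whenever $U_{jv}(x^*)>0$. As $y$ is linear in each block, the derivative along a feasible direction $d$ in one block equals $\sum_vd_v\partial_v\phi(x^*)\ge0$. ∎

## Appendix C. Decay of vanishing components

**Proof of Theorem 2(a).** Let $k\ge1$ and suppose $\rho:=\rho_q^k\le\bar\rho$. Then $\xi:=\Gamma\rho^{1/\theta-1}\le1$. At the start of the iteration, $c_v\le\rho$ throughout component $q$.

Suppose this bound still holds before an MM step that updates a variable $v$ of the component, with exponents $p,P$. Expressing each variable through its $c$-value gives
$$b_v\le K\sum_{e\ni v}M_e\le\Gamma c_v^{1/p}\rho^{1/\theta-1/p}.$$
By (2), $t_v^{P-B}\le b_v/c_v\le\xi\,(c_v/\rho)^{1/p-1}$. Therefore
$$c_v^+=c_vt_v^p\le\rho\,\xi^{p/(P-B)}\,(c_v/\rho)^{(P-p+1-B)/(P-B)}\le\rho\,\xi^\chi,$$
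where we used $P\ge p$ and $B\le1$. In particular, the bound $c_v\le\rho$ persists.

Every variable is updated, so $S_{iq}\le m\rho\xi^\chi$ for all $i$ just before balancing. Taking the weighted geometric mean gives
$$\rho_q^{k+1}\le m\rho\,\xi^\chi=\bar\rho\,(\rho/\bar\rho)^\omega .$$
Induction proves the decay estimate. A surviving component contributes $\rho_q(x^*)/\theta\ge\bar\rho/\theta$ to $g(x^*)\le\phi(x^0)$, which bounds the number of survivors.

**Proof of Theorem 2(b).** Along the run, $y$ is bounded above and away from zero. Hence $\alpha_e\asymp\gamma_e\asymp M_e$ and $a_v\asymp b_v$. By (2), $t_v\lesssim1$.

Fix $k\ge1$ and put $\rho=\rho_q^k$. In each column $(i,q)$, choose $v_i$ maximizing $c_v(x^k)$, so that $c_{v_i}\asymp\rho$. As long as this relation holds for all $i$,
$$b_{v_i}\gtrsim\prod_lx_{v_l}\asymp\rho^{1/\theta}\gtrsim\rho\asymp c_{v_i},$$
because $\rho$ is bounded and $\theta\ge1$. Then $b_{v_i}\gtrsim a_{v_i}+c_{v_i}$, and (2) gives $t_{v_i}\asymp1$. By induction over at most $L$ steps, $c_{v_i}\asymp\rho$ holds until the balancing step. Thus $\rho_q^{k+1}\gtrsim\rho$. ∎

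## Appendix D. Generic linear convergence

Let $x^*$ be a balanced KKT point, with $\beta=2$ or $y(x^*)>0$. Then $f$ is analytic near $x^*$, and $\alpha_e,\gamma_e\lesssim M_e$ there. Each component is either *dead*, meaning zero, or has all its columns nonzero.

Let $\Sigma$ be the support of $x^*$, and let $Z$ be the set of zero entries of nonzero components. Let $w_j=y_j^{\beta-1}-T_jy_j^{\beta-2}$, evaluated at $x^*$. For a dead component $q$ with penalty $g_q$, define
$$H_q(z)=\mathbf 1_{\theta\ge1}\,\langle w,z_1\otimes\dots\otimes z_n\rangle+\mathbf 1_{\theta\le1}\,g_q(z).$$
Consider three conditions.

- **N1.** The Hessian $\nabla_\Sigma^2\phi(x^*)$ is invertible.
- **N2.** $\partial_v\phi(x^*)\ne0$ for all $v\in Z$.
- **N3.** For each dead $q$, no $z\ge0$ with all columns nonzero satisfies $z\odot\nabla H_q(z)=0$.

Condition N3 is automatic if $\theta<1$.

**Lemma.** *A run of the Meta-Algorithm whose limit satisfies N1–N3 converges linearly.*

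*Proof.* Let $x>0$ be balanced and close to $x^*$. Put
$$h=x_\Sigma-x_\Sigma^*,\qquad s_q=\rho_q^{\min(1,1/\theta)},\qquad\zeta=\sum_{v\in Z}x_v+\sum_{q\text{ dead}}s_q .$$

For $v\in Z$, N2 and the KKT conditions give $\partial_v\phi(x)\gtrsim1$. Also $a_v+b_v+c_v\lesssim x_v$. By (3), $R_v^2\gtrsim x_v$.

For a dead $q$, write $X_i[:,q]=\rho_q^{1/p_i}z_i$. Then $z$ lies in the compact set $\{z\ge0:S_{iq}(z)=1\text{ for all }i\}$. For $v$ in this component, uniformly as $x\to x^*$,
$$x_v\partial_v\phi(x)=s_q\big(z_v\partial_vH_q(z)+o(1)\big),\qquad a_v+b_v+c_v\lesssim s_q .$$
By N3, compactness and (3), this component contributes $\gtrsim s_q$ to $G$. Altogether, $\zeta\lesssim G$.

Setting the entries outside $\Sigma$ to zero changes $y$, $\nabla_\Sigma y$ and $g$ by $O(\zeta)$. Since $\nabla_\Sigma\phi(x^*)=0$, we obtain
$$\phi(x)-\phi(x^*)\lesssim\|h\|^2+\zeta,\qquad\nabla_\Sigma\phi(x)=\nabla_\Sigma^2\phi(x^*)h+O(\|h\|^2+\zeta).$$
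By N1 and (3), $\|h\|^2\lesssim G+\zeta^2\lesssim G$. Thus $\phi(x)-\phi(x^*)\lesssim G(x)$.

By (5), the cost gap decays geometrically. By (4), so does $\|\Psi(x^k)-\Psi(x^*)\|$, and hence so does $\|x^k-x^*\|$. ∎

**Proof of Theorem 3(a).** There are finitely many supports, so fix $\Sigma$. Let $\mathcal F$ be the open face of points with that support. First fix $T$ as well.

The equations $\nabla_\Sigma\phi=0$ read $\mu_\Sigma=\Theta(x)$, where $\Theta_v(x)=-\partial_vf(x)/(p_vx_v^{p_v-1})$. Consider the smooth map
$$\Pi(x,\mu_{V\setminus\Sigma})=(\Theta(x),\mu_{V\setminus\Sigma})$$
between spaces of equal dimension. At a solution, $\nabla^2_\Sigma\phi=-\operatorname{diag}(p_vx_v^{p_v-1})\,D\Theta$. So N1 can fail only if $\mu$ is a critical value of $\Pi$. By Sard's theorem, these values form a null set.

The map $\Pi$ sends null sets to null sets. It remains to show that N2 and N3 fail only on null subsets of its domain. These subsets are $\sigma$-compact, so Fubini's theorem applies to them.

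For N2, let $v\in Z$. If $p_v=1$, failure means $\mu_v=-\partial_vf(x)$, which defines a null set. If $p_v>1$, failure means that
$$\sum_jU_{jv}y_j^{\beta-1}-\sum_jT_jU_{jv}y_j^{\beta-2}=0 .$$
The two sums are analytic on $\mathcal F$ and homogeneous of different degrees, and the second is positive. Their difference is a nonzero analytic function, so its zero set is null.

For N3 with $\theta=1$, fix $x$ and the support $\Sigma'$ of $z$. The equations $z\odot\nabla H_q=0$ express $\mu_{\Sigma'}$ as a smooth function of $z_{\Sigma'}$. This function is invariant under $z_i\mapsto s^{1/p_i}z_i$, so all its values are critical. Its image is null by Sard's theorem. This completes the case $\theta\le1$.

For $\theta>1$, add $T$ to the variables of $\Pi$ and map it to itself. The arguments for N1 and N2 are unchanged. For fixed $x$, the map $T\mapsto w$ is affine and invertible. If N3 fails at $z$, then $H_q(z)=0$ by multilinearity. So $0$ is a critical value of $H_q$ on the face containing $z$. The function $(z,w)\mapsto\langle w,z_1\otimes\dots\otimes z_n\rangle$ is a submersion on that face. By the parametric transversality theorem, $0$ is a regular value of $H_q$ there for almost every $w$. The Lemma now gives (a).

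**Proof of Theorem 3(b).** Restrict $\mathcal F$ to its open subset of locally identifiable points. Let $\Sigma'$ be either $\Sigma$ or $\Sigma\cup\{v\}$ with $v\in Z$. We claim that $0$ is a regular value of the map $(x,T)\mapsto\nabla_{\Sigma'}\phi$.

At a zero of this map, let $d\in\mathbb R^{\Sigma'}$ annihilate the range of its derivative. The derivatives in $T$ give $Dy(x)\,d=0$. So $d$ is a scaling direction, with coefficients $\eta_{iq}$, and is supported on $\Sigma$. The derivatives in $x$ then give $d^\top\nabla_\Sigma^2\phi\,d=0$.

Since $\nabla_\Sigma\phi=0$, this quantity is the second derivative of $\phi$ along the curve with columns $e^{s\eta_{iq}}X_i[:,q]$. That derivative equals $\sum_{i,q}p_i\eta_{iq}^2S_{iq}$. Hence $d=0$, which proves the claim.

By parametric transversality, for almost every $T$, zero is a regular value of $x\mapsto\nabla_{\Sigma'}\phi$. For $\Sigma'=\Sigma$, this is N1. For $\Sigma'=\Sigma\cup\{v\}$, the target has larger dimension than the domain, so there is no zero, which is N2. The Lemma concludes the proof. ∎

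## Appendix E. Rates with and without balancing

All constants in this appendix are independent of $\varepsilon$. Put $\psi_\varepsilon(u)=F(u)+\varepsilon\sum_v\mu_v|u_v|^{2p_v}$. This function is $C^2$ on a full neighborhood of $u^\circ$. So is the balancing map $\mathfrak B$, written in the variables $u$. We write $u^k=\sqrt{x^k}$.

**The balanced manifold.** Near $u^\circ$, the balanced set $\mathcal B$ is defined by the equations $\log S_{iq}-\log S_{nq}=0$ for $i<n$. Along a scaling direction, the left sides have derivatives $2(p_i\eta_{iq}-p_n\eta_{nq})$. As $\sum_i\eta_{iq}=0$, these all vanish only for $\eta=0$. So $\mathcal B$ is locally a $C^2$ manifold whose tangent space is complementary to the scaling directions.

The restriction of $F$ to $\mathcal B$ therefore has a positive definite Hessian at $u^\circ$. In a fixed chart, $\psi_\varepsilon|_{\mathcal B}$ is uniformly strongly convex for small $\varepsilon\ge0$, with minimizer $u_\varepsilon=u^\circ+O(\varepsilon)$. Thus, on a small ball $\mathcal V$ around $u^\circ$,
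$$\|u-u_\varepsilon\|^2\lesssim\psi_\varepsilon(u)-\psi_\varepsilon(u_\varepsilon)\lesssim\|\nabla\psi_\varepsilon(u)\|^2\qquad(u\in\mathcal B\cap\mathcal V). \tag{12}$$
Balancing does not increase the cost, so $x_\varepsilon=u_\varepsilon^2$ is a local minimizer of $\phi_\varepsilon$.

**One iteration.** At positive points of $\mathcal V$ we have $a_v\asymp b_v\asymp x_v$ and $c_v\lesssim x_v$. By (2), an update of $v$ has $t_v\asymp1$ and $|t_v-1|\asymp|a_v+c_v-b_v|/x_v$. Hence
$$|u_v^+-u_v|\asymp|\partial_v\psi_\varepsilon(u)|\asymp|R_v| .$$

The gradient $\nabla\psi_\varepsilon$ is uniformly Lipschitz on $\mathcal V$, and is $O(\varepsilon)$ at $u^\circ$. So there is a smaller ball $\mathcal V'$ such that, for small $\varepsilon$, an iteration started in $\mathcal V'$ stays in $\mathcal V$. Induction over its steps, together with (5), gives
$$\|u^{k+1}-u^k\|^2\lesssim\|\nabla\psi_\varepsilon(u^k)\|^2\lesssim\psi_\varepsilon(u^k)-\psi_\varepsilon(u^{k+1}) \tag{13}$$
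for the unbalanced algorithm. The second inequality also holds with balancing.

**Proof of Theorem 4(a).** By shrinking $\mathcal N$ and $\varepsilon_0$, we can make $u^1\in\mathcal B$ as close to $u^\circ$ and $u_\varepsilon$ as we wish. Suppose $u^k\in\mathcal B\cap\mathcal V'$. Then $u^{k+1}\in\mathcal B\cap\mathcal V$, and by (12) and (13) the gap $\psi_\varepsilon-\psi_\varepsilon(u_\varepsilon)$ contracts by a fixed factor. The first inequality of (12) then places $u^{k+1}$ in $\mathcal V'$. Induction and (12) give (a).

**Proof of Theorem 4(b).** For $u$ near $u^\circ$, write $\mathfrak Bu=\Lambda u$, where $\Lambda$ is a diagonal scaling close to the identity that leaves $F$ invariant. Then $\nabla F(u)=\Lambda\nabla F(\mathfrak Bu)$. So (12) with $\varepsilon=0$ gives $0\le F(u)-F(u^\circ)\lesssim\|\nabla F(u)\|^2$. Consequently, on a neighborhood of $u^\circ$,
$$0\le E(u):=\psi_\varepsilon(u)-F(u^\circ)\le C_1\big(\|\nabla\psi_\varepsilon(u)\|^2+\varepsilon\big).$$
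Choose an open ball $\mathcal W\subset\mathcal V'$ around $u^\circ$, small enough that $u^2\in\mathcal N$ on $\mathcal W$ and that one iteration from $\mathcal W$ stays in this neighborhood.

Let $N\ge1$ and suppose that $u^0,\dots,u^{N-1}\in\mathcal W$. While $E(u^k)\ge2C_1\varepsilon$, (13) shows that $E$ decreases geometrically. These iterations have total length $\lesssim\sqrt{E(u^0)}$. The remaining iterations decrease $E$ by at most $2C_1\varepsilon$ in total. By (13) and the Cauchy-Schwarz inequality, their total length is $\lesssim\sqrt{N\varepsilon}$.

Choose $\hat u\in\mathcal W\setminus\{u^\circ\}$ by rescaling the columns of $u^\circ$, with product one in each component. This point is not balanced. It is a critical point of $F$, with $F(\hat u)=F(u^\circ)$. Hence $E(u^0)\lesssim\|u^0-\hat u\|^2+\varepsilon$, and
$$\|u^N-\hat u\|\le C_2\big(\|u^0-\hat u\|+\sqrt{N\varepsilon}\big)$$
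for some $C_2\ge1$.

Let $d>0$ be the distance from $\hat u$ to the union of the balanced set and the complement of $\mathcal W$. Define
$$\mathcal U=\{u^2:\ u>0,\ \|u-\hat u\|<d/(4C_2)\}.$$
For $x^0\in\mathcal U$, induction gives $\|u^N-\hat u\|\le d/2$ for all $N\le d^2/(16C_2^2\varepsilon)$. These iterates remain at distance at least $d/2$ from the balanced set.

Every KKT point is balanced: summing $c_v=b_v-a_v$ over column $(i,q)$ gives $S_{iq}=\sum_{e:\,q(e)=q}(\gamma_e-\alpha_e)$, which does not depend on $i$. Finally, the inequality $|x_v-x_v'|\ge(\sqrt{x_v}-\sqrt{x_v'})^2$ transfers the lower bound to the variables $x$. ∎
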